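# A Short Proof of Identifiability for Nonlinear ICA of Stationary Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hyvärinen and Morioka (2017) that permutation-contrastive learning separates nonlinear mixtures of stationary sources which are uniformly dependent and not quasi-Gaussian. The proof rests on one observation: if a hidden unit depends on two sources, then dividing one scalar equation by another shows that these sources are quasi-Gaussian. This replaces the eigenvalue problem of the original proof, the search for points with distinct eigenvalues, and the continuity arguments that go with them. We keep the original assumptions, and so remove a published doubt about their sufficiency. The same computation covers quasi-Gaussian sources, mixtures of the two kinds of sources, and multiple time lags.

## 1 INTRODUCTION

Nonlinear independent component analysis (ICA) asks whether independent sources can be recovered from an unknown invertible transformation of them. For i.i.d. data the answer is negative (Hyvärinen and Pajunen, 1999). For stationary time series, Hyvärinen and Morioka (2017), henceforth HM, gave a positive answer. They train a classifier to tell consecutive observations from randomly paired ones, a method called permutation-contrastive learning (PCL). Their main theorem says that the hidden units of the classifier recover the sources, provided that the sources are uniformly dependent and not quasi-Gaussian.

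The proof by HM first derives a matrix identity for the Jacobian of the map from sources to hidden units. Most of the work comes afterwards, in their Lemma 2. There, three instances of the identity are combined into an eigenvalue problem, points are sought at which the eigenvalues are distinct, and uniqueness of eigenvectors gives a permutation at each point. Continuity then makes the permutations agree.

Later proofs of identifiability use different assumptions. Hyvärinen et al. (2019) give a proof by linear independence, which Gresele et al. (2019) adapt to multiple views. It constrains the feature extractor to be invertible. It also needs a variability condition that fails for nonlinear autoregressive sources with Gaussian innovations, one of the two main examples of HM. Schell and Oberhauser (2023) develop the eigenvalue method for processes in discrete and continuous time, and Hälvä et al. (2021) treat general index sets and noise. Their versions of non-quasi-Gaussianity are imposed locally, on every open set. Hälvä et al. (2021, Sec. 4.3) further express doubt that the weaker, global condition of HM is enough. We know of no other proof under the original assumptions.

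Here, we prove the theorem under those assumptions by a shorter route. We follow HM as far as the matrix identity, and then read it entry by entry. All the entries in one row share a single unknown factor, which cancels when one entry is divided by another. What remains is the definition of quasi-Gaussianity. This step is a separation of variables and uses only matrix inversion and division. Its logical form, that a source which stays mixed must be of Gaussian type, is borrowed from the use of the Darmois–Skitovich theorem in linear ICA (Comon, 1994), although we do not need that theorem.

## 2 MODEL DEFINITION

In this section, we recall the model and definitions of HM, and add an example.

### 2.1 Mixing Model

The observations $\mathbf x(t)\in\mathbb R^n$ are obtained from sources $\mathbf s(t)=(s_1(t),\dots,s_n(t))$ by

$$\mathbf x(t)=\mathbf f(\mathbf s(t)), \tag{1}$$

where $\mathbf f$ is an unknown smooth bijection of $\mathbb R^n$.

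### 2.2 Source Model

The processes $s_i$ are stationary and mutually independent. Write $p_i(a,b)$ for the pdf of $(s_i(t),s_i(t-1))$, and put

$$q_i(a,b)=\frac{\partial^2\log p_i(a,b)}{\partial a\,\partial b}. \tag{2}$$

**Definition 1** *The source $s_i$ is **uniformly dependent** if $q_i$ exists and is continuous and non-zero on all of $\mathbb R^2$.*

In particular, $p_i$ is then positive everywhere.

**Definition 2** *The source $s_i$ is **quasi-Gaussian** if $q_i$ exists and is continuous, and there are a real constant $c$ and a real function $\alpha$ such that*

$$q_i(a,b)=c\,\alpha(a)\alpha(b)\quad\text{for all }a,b. \tag{3}$$

For a Gaussian source $q_i$ is constant, so (3) holds.

**Example of a Nearly Gaussian Source** To rule out quasi-Gaussianity, it is enough that (3) fails somewhere. Let $w$ be a smooth function, not identically zero, supported in $[-\frac14,\frac14]$. For small $\epsilon>0$, consider the stationary Markov chain with

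$$\log p_i(a,b)=-a^2-b^2+ab+\epsilon\,[w(a-1)w(b-2)+w(a-2)w(b-1)]+\text{const.} \tag{4}$$

This source is uniformly dependent and not quasi-Gaussian, although its pdf has Gaussian form outside two small squares. It also shows that the choice of distinct eigenvalues in the proof by HM is not always possible as written (see Supplementary Material).

## 3 SEPARATING SOURCES BY PCL

We next describe the learning method and state the results. All proofs are given in full in the Supplementary Material.

### 3.1 Discrimination Problem

PCL uses logistic regression to discriminate between

$$\mathbf y(t)=(\mathbf x(t),\mathbf x(t-1))\quad\text{and}\quad \mathbf y^*(t)=(\mathbf x(t),\mathbf x(t^*)), \tag{5}$$

where $t^*$ is a random time index. The regression function is

$$r(\mathbf y^1,\mathbf y^2)=\sum_{l=1}^n B_l\big(h_l(\mathbf y^1),h_l(\mathbf y^2)\big), \tag{6}$$

and both the hidden units $h_l:\mathbb R^n\to\mathbb R$ and the functions $B_l:\mathbb R^2\to\mathbb R$ are learned.

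As in HM, the *limit of infinite data* refers to the population problem, and ergodicity serves only to justify passing to it. In this limit, the two halves of $\mathbf y^*$ are independent, and the learned functions minimize

$$L(r)=E\log\big(1+e^{-r(\mathbf y)}\big)+E\log\big(1+e^{r(\mathbf y^*)}\big). \tag{7}$$

*Universal approximation* means that the model class does not restrict this minimum: no function of the form (6) has a smaller loss than the learned one.

### 3.2 Convergence Theory: No Quasi-Gaussian Sources

The following is Theorem 1 of HM.

**Theorem 1** *Assume that*

1. *The sources are stationary, ergodic, and mutually independent.*
2. *Every source is uniformly dependent (Def. 1).*
3. *No source is quasi-Gaussian (Def. 2).*
4. *The data follow Eq. (1), where $\mathbf f$ is a bijection of $\mathbb R^n$ and both $\mathbf f$ and $\mathbf f^{-1}$ are twice differentiable.*
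5. *The classes in Eq. (5) are discriminated by logistic regression with the regression function in Eq. (6), where the $h_l$ and $B_l$ are universal approximators with continuous second derivatives.*

*Then, in the limit of infinite data, there are a permutation $\pi$ and strictly monotonic functions $\phi_l$ such that*

$$h_l(\mathbf x(t))=\phi_l\big(s_{\pi(l)}(t)\big),\qquad l=1,\dots,n.$$

The map $\mathbf h=(h_1,\dots,h_n)$ is not assumed to be invertible, and the sources may all have the same distribution.

In our proof, Assumptions 2 and 3 have separate roles. Assumption 2 implies that a hidden unit is sensitive to a given source either everywhere or nowhere. Assumption 3 is used only at the end, to prevent a unit from being sensitive to two sources.

### 3.3 Convergence Theory: Some Quasi-Gaussian Sources

Since the argument treats one source at a time, it remains informative without Assumption 3.

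**Theorem 2** *Under Assumptions 1, 2, 4 and 5, the following hold in the limit of infinite data.*

*(a) For each source that is not quasi-Gaussian, one hidden unit is a strictly monotonic function of that source, and no other unit depends on it. If at most one source is quasi-Gaussian, the conclusion of Theorem 1 holds.*

*(b) Suppose that all sources are quasi-Gaussian, with functions $\alpha_i$ in Eq. (3), and that every $B_l$ has a constant cross-derivative. Then*

$$\mathbf h(\mathbf x(t))=\mathbf A\,\big(\bar\alpha_1(s_1(t)),\dots,\bar\alpha_n(s_n(t))\big)^T+\text{const.}, \tag{8}$$

*where $\mathbf A$ is an invertible matrix and $\bar\alpha_i'=\alpha_i$.*

Part (b) is Theorem 2 of HM. Part (a) addresses the mixed case raised in their Discussion. One exceptional source is also allowed by Hälvä et al. (2021), under their local condition. Two cannot be allowed in general, since a pair of independent, identically distributed, centred Gaussian processes can be rotated without changing its law.

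### 3.4 Case of Several Time Lags

HM also consider windows of length $m$. The first class is then $(\mathbf x(t),\dots,\mathbf x(t-m+1))$, the second consists of $m$ independently drawn observations, and each $B_l$ has $m$ arguments.

For positions $\sigma\ne\tau$ in the window, let $q_i^{\sigma\tau}(a,b;\mathbf z)$ be the cross-derivative of the log-pdf of the window of $s_i$. Here $a,b$ are the values at these two positions, and $\mathbf z$ collects the remaining values. Uniform dependence now means that all the $q_i^{\sigma\tau}$ are continuous and nowhere zero. Quasi-Gaussianity means that for every pair $\sigma\neq\tau$ there are $c$ and $\alpha$ with

$$q_i^{\sigma\tau}(a,b;\mathbf z)=c\,\alpha(a,\mathbf z)\,\alpha(b,\mathbf z). \tag{9}$$

Theorem 1 holds with these definitions too. The pair at which (9) fails may differ from source to source.

## 4 DISCUSSION

We gave a proof of the PCL theorem in which the main step is a division. It needs no spectral theory and no specially chosen points. The zero pattern of the Jacobian is constant for algebraic reasons, so no local conclusions have to be patched together.

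The proof confirms that global non-quasi-Gaussianity suffices under uniform dependence. It does rely on the $q_i$ having no zeros. It therefore does not replace the results of Hälvä et al. (2021) and Schell and Oberhauser (2023), which allow some zeros. Like the original, it concerns the population optimum, and gives no guarantee for finite samples or for a particular optimization algorithm.

---

## Supplementary Material

### Analysis of the Process in Eq. (4)

This example is not used in the proofs. The pdf in (4) is symmetric and positive, so it defines a stationary Markov chain with a positive transition density. This chain is ergodic, as is a vector of independent copies of it. We have

$$q_i(a,b)=1+\epsilon\,[w'(a-1)w'(b-2)+w'(a-2)w'(b-1)],$$

which is positive for small $\epsilon$, equals one on the diagonal, and is not constant. Eq. (3) would force $q_i(a,b)^2=q_i(a,a)q_i(b,b)=1$, so the source is not quasi-Gaussian.

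Take $n\ge2$ copies. Since $q_i=1$ near the origin, the local condition (B2) of Hälvä et al. (2021) fails for consecutive time points. Moreover, the eigenvalues in Eq. (42) of HM are $q_i(a,a)q_i(b,b)/q_i(a,b)^2$. At $a=0$ they all equal one, whatever $b$ is, so they cannot be made distinct at every base point. That argument can be repaired by starting from a suitable base point and propagating the conclusion with their Eq. (39). The proof below needs no such choice.

### Proof of Theorem 1

Let $\mathbf k=\mathbf h\circ\mathbf f$, and let $\mathbf J$ be its Jacobian, $J_{li}=\partial_i k_l$. The derivation of Eq. (11) follows HM.

By independence and stationarity, the two classes have the following positive pdfs in source coordinates:

$$p(\mathbf u,\mathbf v)=\prod_i p_i(u_i,v_i),\qquad p^*(\mathbf u,\mathbf v)=\prod_i \bar p_i(u_i)\,\bar p_i(v_i),$$

where $\bar p_i$ is the marginal pdf of $s_i(t)$. With $\rho=r(\mathbf f(\mathbf u),\mathbf f(\mathbf v))$, the loss (7) is the integral of $p\log(1+e^{-\rho})+p^*\log(1+e^{\rho})$. At each point, this integrand has the unique minimizer $\rho=\log(p/p^*)$. This choice is of the form (6), with $\mathbf f^{-1}$ as the hidden units, and its loss is at most $L(0)<\infty$. Hence the learned functions satisfy, almost everywhere,

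$$\sum_l B_l\big(k_l(\mathbf u),k_l(\mathbf v)\big)=\sum_i\big[\log p_i(u_i,v_i)-\log\bar p_i(u_i)-\log \bar p_i(v_i)\big]. \tag{10}$$

Differentiating with respect to $u_i$ and $v_j$, for all $i,j$, gives¹

$$\mathbf J(\mathbf u)^T\,\mathrm{diag}_l[d_l(\mathbf u,\mathbf v)]\;\mathbf J(\mathbf v)=\mathrm{diag}_i[q_i(u_i,v_i)]\quad\text{for all }\mathbf u,\mathbf v\in\mathbb R^n, \tag{11}$$

where $d_l(\mathbf u,\mathbf v)$ is the cross-derivative of $B_l$ at $(k_l(\mathbf u),k_l(\mathbf v))$. We now apply the following Lemma, proven below.

**Lemma 1** *Let an $n\times n$ matrix function $\mathbf J$ and scalar functions $d_l,q_i$ satisfy (11), with every $q_i$ nowhere zero. Then*

*(i) $\mathbf J$ is invertible everywhere, and each of its entries vanishes either everywhere or nowhere.*

*(ii) If $J_{li}$ and $J_{lj}$ are non-zero, with $i\neq j$, then $q_i$ factorizes as in Eq. (3).*

By (ii) and Assumption 3, no row of $\mathbf J$ has two non-zero entries. By (i), row $l$ then has exactly one, in a fixed column $\pi(l)$, and $\pi$ is a permutation. Thus $k_l(\mathbf u)=\phi_l(u_{\pi(l)})$ for a function $\phi_l$ whose derivative never vanishes, and which is therefore strictly monotonic. Since $\mathbf h(\mathbf x(t))=\mathbf k(\mathbf s(t))$, the Theorem follows. ∎

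> ¹ For smooth pdfs this is just the chain rule. It is also valid under Definition 1 alone. Take finite differences of (10), with step $\delta>0$ in $u_i$ and step $\eta>0$ in $v_j$. The marginal terms cancel. The right-hand side becomes zero if $i\ne j$, and the integral of $q_i$ over $[u_i,u_i+\delta]\times[v_i,v_i+\eta]$ if $i=j$. Both sides are now continuous in $(\mathbf u,\mathbf v)$, so they agree everywhere. Divide by $\delta\eta$, and let $\delta\to0$ and then $\eta\to0$.

### Proof of Lemma 1

The right-hand side of (11) is invertible, so $\mathbf J$ is invertible and no $d_l$ vanishes. Put $\mathbf M=(\mathbf J^T)^{-1}$. Multiply (11) on the left by $\mathbf M(\mathbf u)$, and multiply its transpose on the left by $\mathbf M(\mathbf v)$. The $(l,i)$ entries of the two results are

$$d_l(\mathbf u,\mathbf v)\,J_{li}(\mathbf v)=M_{li}(\mathbf u)\,q_i(u_i,v_i), \tag{12}$$

$$d_l(\mathbf u,\mathbf v)\,J_{li}(\mathbf u)=M_{li}(\mathbf v)\,q_i(u_i,v_i). \tag{13}$$

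By (12), $J_{li}(\mathbf v)=0$ if and only if $M_{li}(\mathbf u)=0$. As $\mathbf u$ and $\mathbf v$ are arbitrary, $J_{li}$ and $M_{li}$ both vanish everywhere or both vanish nowhere. This proves (i).

For (ii), let $\mathbf e_i$ be the $i$-th basis vector, and define the nowhere-zero functions

$$\alpha(a)=\frac{J_{li}(a\mathbf e_i)}{J_{lj}(a\mathbf e_i)},\qquad \beta(a)=q_j(0,0)\,\frac{M_{lj}(a\mathbf e_i)}{M_{li}(a\mathbf e_i)}.$$

Take $\mathbf u=a\mathbf e_i$ and $\mathbf v=b\mathbf e_i$, so that $u_j=v_j=0$. Divide each of (12) and (13) by the same equation for the entry $(l,j)$. The factor $d_l$ cancels, leaving

$$q_i(a,b)=\beta(a)\,\alpha(b)\qquad\text{and}\qquad q_i(a,b)=\alpha(a)\,\beta(b).$$

Comparing these at $b=0$ gives $\beta=c\,\alpha$ with $c=\beta(0)/\alpha(0)$. Hence $q_i(a,b)=c\,\alpha(a)\alpha(b)$. ∎

### Proof of Theorem 2

Eq. (11) was derived without Assumption 3, so Lemma 1 applies.

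(a) Suppose $s_i$ is not quasi-Gaussian. By invertibility, column $i$ of $\mathbf J$ has a non-zero entry $J_{li}$. By the Lemma, this entry never vanishes and is the only non-zero entry of row $l$. So $k_l$ is a strictly monotonic function of $u_i$. Any other row with a non-zero entry in column $i$ would, for the same reason, be proportional to row $l$, which invertibility excludes.

If at most one source is quasi-Gaussian, a row with two non-zero entries would involve a source that is not, contradicting (ii). We then conclude as in Theorem 1.

(b) Now the $d_l$ are constants and $q_i(a,b)=c_i\alpha_i(a)\alpha_i(b)$. By Assumption 2, $c_i\alpha_i(0)\neq0$ and $\alpha_i$ is continuous. Setting $\mathbf u=\mathbf 0$ in (12) gives

$$\mathbf J(\mathbf v)=\mathbf A\,\mathrm{diag}_i[\alpha_i(v_i)],\qquad \mathbf A=\mathrm{diag}_l[1/d_l]\;\mathbf M(\mathbf 0)\;\mathrm{diag}_i[c_i\alpha_i(0)].$$

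The matrix $\mathbf A$ is constant and invertible, and integration gives (8). ∎

### Proof for Several Time Lags

Eq. (10) holds with $m$ vector arguments in place of two. Choose any positions $\sigma\ne\tau$ and differentiate with respect to those two arguments, as before. For any fixed values of the other arguments, this gives (11) with $q_i^{\sigma\tau}$ in place of $q_i$, and always with the same $\mathbf J$.

Suppose a row of $\mathbf J$ has non-zero entries in columns $i\ne j$. Then Lemma 1 gives, for every pair $\sigma\ne\tau$ and every $\mathbf z$,

$$q_i^{\sigma\tau}(a,b;\mathbf z)=c(\mathbf z)\,\alpha(a,\mathbf z)\,\alpha(b,\mathbf z).$$

Absorb $\sqrt{|c(\mathbf z)|}$ into $\alpha$. The remaining sign is that of $q_i^{\sigma\tau}(0,0;\mathbf z)$, which is continuous and nowhere zero, so the sign does not depend on $\mathbf z$. Thus (9) holds for every pair, and $s_i$ is quasi-Gaussian, contrary to assumption. So no row has two non-zero entries, and we conclude as in Theorem 1. ∎
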